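# Sharp Bounds on the Non-Convexity of Chance Constrained Feasible Sets with Arbitrary and Gaussian Copulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ackooij proved that the feasible set of a separable chance constraint with $m$ inequalities is convex at high probability levels under two hypotheses. One concerns the constraint mappings and marginals, and the other asks the Copula to be $\delta$-$\gamma$-concave. We keep the first, with $\gamma$ fixed, and determine what is lost without the second. The loss is measured by the largest factor by which the risk of a convex combination of decisions can exceed their common risk bound $\varepsilon$. For arbitrary Copulae this factor is at most $(1+O(\varepsilon))\sqrt m$, and one fixed Copula with suitable marginals approaches $\lfloor\sqrt m\rfloor$ along a sequence of risks tending to zero. For Gaussian Copulae, the worst case over correlation matrices, admissible marginals and risks is $m^{1/8+o(1)}$. We also find the Gaussian exponent at every polynomial risk $\varepsilon=m^{-a}$. As $\varepsilon\to0$, the worst-case Gaussian factor tends to one if and only if $(\log m)^2=o(\log(1/\varepsilon))$.

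**Keywords:** Joint chance constraints; Copulae; eventual convexity; convex hull; Ehrhard's inequality

**AMS Subject Classification:** 90C15; 90C26; 60E15; 62H05

## 1. Introduction

A separable chance constraint restricts a decision $x$, taken from a convex set $X\subseteq\mathbb R^n$, to
$$M(p)=\{x\in X:\ \mathbb P[\xi\le g(x)]\ge p\}.$$
Here $\xi\in\mathbb R^m$ is a random vector, $g:X\to\mathbb R^m$ is a constraint mapping and $p=1-\varepsilon$ is a safety level. We call $1-\mathbb P[\xi\le g(x)]$ the *risk* of $x$.

If $g$ is concave and $\xi$ has a log-concave density, then $M(p)$ is convex for every $p$ [15]. Under weaker assumptions one looks for convexity at all levels close to one, which is called eventual convexity. Henrion and Strugarek obtained it for independent components [8] and for log-exp-concave Copulae [9]. Van Ackooij [1] showed that it follows from a hypothesis on $g$ and the marginals, together with $\delta$-$\gamma$-concavity of the Copula. He also gave a partial result on the density of the Gaussian Copula, and proposed studying further Copulae and the tightness of the thresholds. Later work covers Archimedean Copulae [2], elliptical laws [3], more general concavity notions [12] and independent generalized hyperbolic components [17].

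All of these results restrict the dependence structure, which is usually the hardest part of the model to estimate. We therefore ask how much convexity the marginal hypothesis gives by itself. Specifically, we seek the least $\kappa$ such that
$$\operatorname{conv}M(1-\varepsilon)\subseteq M(1-\kappa\varepsilon).\tag{1}$$
Convexity is the case $\kappa=1$. The union bound gives $\kappa\le m$, and Carathéodory's theorem gives $\kappa\le n+1$. We know of no better general bound in the literature.

In this paper we prove matching upper and lower bounds. All lower bounds take $n=m$, and the concavity parameter $\gamma$ is fixed.

For arbitrary Copulae the worst case is $\sqrt m$, up to rounding and a factor $1+O(\varepsilon)$, once $\varepsilon\le m^{-1/2}$. Raising the safety level does not remove this loss. Its order persists even for normal marginals and linear $g$.

For Gaussian Copulae, with worst-case correlations and admissible marginals, the answer at $\varepsilon=m^{-a}$ is $m^{\beta(a)+o(1)}$, where
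$$\beta(a)=\min\Big\{a,\ \tfrac14\big(\sqrt{1+a}-\sqrt a\big)^2\Big\},\qquad a>0.\tag{2}$$
This exponent is largest at $a=1/8$, where it equals $1/8$. For $a<1/8$, an average of decisions whose risks tend to zero can fail with probability tending to one. Thus the theorem of [1] cannot be extended to all Gaussian Copulae, even if a constant loss in risk is allowed.

Related questions have been studied in other settings. Xie and Ahmed [16] relax both risk and cost in covering problems. Convex hulls for finitely supported right-hand sides are studied through submodularity in [10]. Square-root factors also occur in the approximation of submodular functions [7]. These works do not bound $\kappa$ in (1).

Section 2 expresses $\kappa$ in terms of the Copula, and section 3 treats arbitrary Copulae. Section 4 contains two Gaussian estimates, from which section 5 derives the Gaussian results. An application is given in section 6, and conclusions follow.

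## 2. Notations and the Convexity Defect

Scalar functions and inequalities are applied to vectors componentwise. A positive function $f$ is $\gamma$-concave if $f^\gamma/\gamma$ is concave. For $\gamma=0$ we ask that $\log f$ be concave, and for $\gamma=-\infty$ that $f$ be quasi-concave. Each of these properties implies those with smaller $\gamma$.

Following [1], a Copula $C$ is $\delta$-$\gamma$-concave if $u\mapsto C(u^{1/\gamma})$ is $\delta$-concave. Here and below, $u^{1/0}$ means $e^u$. Let $\xi$ have Copula $C$ and marginals $F_i$. The marginal hypothesis of [1, Theorem 4.1] is as follows.

**Assumption (A$_\gamma$):** For each $i$ there are $\alpha_i\in\mathbb R$ and $b_i>0$ such that $g_i$ is $\alpha_i$-concave and $z\mapsto F_i(z^{1/\alpha_i})$ is $\gamma$-concave on the interval where $z^{1/\alpha_i}\ge b_i$. We write $p^*=\max_iF_i(b_i)$.

That theorem states that $M(p)$ is convex for $p>p^*$ if (A$_\gamma$) holds and $C$ is $\delta$-$\gamma$-concave.

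Let $V$ be a random vector such that $1-V$ has distribution function $C$. For $s\in\mathbb R^m_+$ put
$$r(s)=\mathbb P[V_i<s_i\text{ for some }i].$$
The risk of $x$ is $r(s)$ with $s_i=1-F_i(g_i(x))$. The function $r$ is nondecreasing, and on $[0,1]^m$ it satisfies
$$\max_is_i\le r(s)\le r(s')+\sum_i(s_i-s_i')_+.\tag{3}$$
For $\gamma\in\mathbb R$ let
$$\zeta_\gamma(s)=\int_0^s(1-v)^{\gamma-1}\,dv,\qquad 0\le s<1.$$
A function $f$ with values in $(0,1]$ is $\gamma$-concave exactly when $\zeta_\gamma(1-f)$ is convex.

**Definition 2.1:** Let $0<\varepsilon<1$. Consider finitely many points $s^k\in[0,1]^m$ with $r(s^k)\le\varepsilon$, and convex weights $\lambda_k$. Their *$\gamma$-barycentre* $\bar s$ is defined by $\zeta_\gamma(\bar s)=\sum_k\lambda_k\zeta_\gamma(s^k)$. The *convexity defect* $\kappa_\gamma(C,\varepsilon)$ is the supremum of $r(\bar s)/\varepsilon$ over all such choices.

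By (3), all these points lie in $[0,\varepsilon]^m$. We always have $1\le\kappa_\gamma\le1/\varepsilon$. A $\delta$-$\gamma$-concave Copula has $\kappa_\gamma=1$, because $\delta$-concavity implies quasi-concavity.

**Proposition 2.2:** Assume (A$_\gamma$) and $1-\varepsilon>p^*$. Then (1) holds with $\kappa=\kappa_\gamma(C,\varepsilon)$. Conversely, for any $C,\gamma,\varepsilon$ there are marginals and a linear $g$ satisfying these assumptions for which (1) fails for every smaller $\kappa$.

**Proof:** The first part follows the argument of [1]. Let $x^k\in M(1-\varepsilon)$, $\bar x=\sum_k\lambda_kx^k$ and $s_i^k=1-F_i(g_i(x^k))$. By (3), $F_i(g_i(x^k))>F_i(b_i)$, so $g_i(x^k)>b_i$.

Now $g_i(\bar x)$ is at least the weighted power mean of order $\alpha_i$ of the $g_i(x^k)$. By (A$_\gamma$), the value of $F_i$ at this mean is at least the power mean of order $\gamma$ of the $F_i(g_i(x^k))$, which is $1-\bar s_i$. Hence $\bar x$ has risk at most $r(\bar s)$.

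For the converse, fix $\varepsilon'\in(\varepsilon,1)$ and put $c=1+\zeta_\gamma(\varepsilon')$. Choose continuous marginals with $\zeta_\gamma(1-F_i(z))=(c-z)_+$ for $z\ge1$. Take $X=\mathbb R_+^m$, $g(x)=x$ and $\alpha_i=b_i=1$. Then (A$_\gamma$) holds with $p^*=1-\varepsilon'$. The point $x^k=c-\zeta_\gamma(s^k)$ has risk $r(s^k)$, and $\sum_k\lambda_kx^k$ has risk exactly $r(\bar s)$. $\square$

**Remark 2.1:** For $\gamma=1$, the converse holds simply with $g(x)=x$ and marginals uniform on $[0,1]$.

**Lemma 2.3:** In Definition 2.1, put $p=1-\varepsilon$ and $\hat s=\sum_k\lambda_ks^k$. Then $p^{|\gamma-1|}\hat s\le\bar s\le p^{-|\gamma-1|}\hat s$.

**Proof:** Let $c_1$ and $c_2$ be the minimum and maximum of $\zeta_\gamma'$ on $[0,\varepsilon]$, so that $c_1/c_2=p^{|\gamma-1|}$. Apply $c_1s\le\zeta_\gamma(s)\le c_2s$ to both sides of the equation defining $\bar s$. $\square$

## 3. Arbitrary Copulae

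### 3.1. An upper bound

**Theorem 3.1:** For every $m$-dimensional Copula $C$ and every $\varepsilon\in(0,1)$,
$$\kappa_\gamma(C,\varepsilon)\le\begin{cases}\sqrt m,&\gamma\ge1,\\ (1-\varepsilon)^{(\gamma-1)/2}\sqrt m,&\gamma\le1.\end{cases}$$

**Proof:** For $\gamma\ge1$ the function $\zeta_\gamma$ is concave and increasing, so $\bar s\le\sum_k\lambda_ks^k$ and $\kappa_\gamma\le\kappa_1$. We may therefore assume $\gamma\le1$. Then $\zeta=\zeta_\gamma$ is convex and $\zeta'\ge1$.

Let $E_i$ be the event that $i$ is the first index with $V_i<\bar s_i$, and put $\pi_i=\mathbb P[E_i]$. These events are disjoint, and $\sum_i\pi_i=r(\bar s)$.

Fix $i$ with $\pi_i>0$ and let $a=\bar s_i-\pi_i$. Then $a\ge0$ and $\pi_i\le\varepsilon-a$. For $s\in[0,\varepsilon]$, the event $E_i\cap\{V_i\ge s\}$ has probability at most $(\bar s_i-s)_+$. Consequently
$$\mathbb P[E_i,\ V_i<s]\ \ge\ \min\{\pi_i,(s-a)_+\}\ \ge\ \pi_i\frac{(s-a)_+}{\varepsilon-a}\ \ge\ \pi_i\frac{\zeta(s)-\zeta(a)}{\zeta(\varepsilon)-\zeta(a)}.$$
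The last step is trivial for $s<a$ and follows from convexity otherwise. Substituting $s=s_i^k$ and averaging gives
$$\sum_k\lambda_k\mathbb P[E_i,\ V_i<s_i^k]\ \ge\ \pi_i\frac{\zeta(a+\pi_i)-\zeta(a)}{\zeta(\varepsilon)-\zeta(a)}\ \ge\ \frac{\pi_i^2}{\zeta(\varepsilon)}.$$
We sum over $i$, using disjointness and the Cauchy–Schwarz inequality:
$$\varepsilon\ \ge\ \sum_k\lambda_kr(s^k)\ \ge\ \frac{\sum_i\pi_i^2}{\zeta(\varepsilon)}\ \ge\ \frac{r(\bar s)^2}{m\,\zeta(\varepsilon)}.$$
The result follows from $\zeta(\varepsilon)\le\varepsilon(1-\varepsilon)^{\gamma-1}$. $\square$

### 3.2. Examples attaining the bound

**Theorem 3.2:** Let $m\ge4$.

1. For each $\varepsilon\le1/\lfloor\sqrt m\rfloor$ there is a Copula with $\kappa_1(C,\varepsilon)\ge\lfloor\sqrt m\rfloor$.
2. There is a Copula with $\limsup_{\varepsilon\downarrow0}\kappa_\gamma(C,\varepsilon)\ge\lfloor\sqrt m\rfloor$ for all $\gamma\in\mathbb R$.
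3. If $m\ge36$, there are a Copula and a sequence $\varepsilon_j\downarrow0$ with the following property. Let $X=\mathbb R^m$ and $g(x)=x$, and let the $F_i$ be continuous with $1-F_i$ log-concave. Then $\operatorname{conv}M(1-\varepsilon_j)$ contains a point of risk greater than $3\lfloor\sqrt m/6\rfloor\varepsilon_j$.

**Proof:** We use an ordinal sum of shuffles; see [14] for these constructions. It suffices to work with $NL\le m$ coordinates, since the others can be copies of an existing one.

Let $\Lambda$ be uniform on $\{0,\dots,N-1\}$, and let $\Theta$ be independent of $\Lambda$ and uniform on $[0,1)$. For $0\le k<N$ and $0\le l<L$ set
$$V^\circ_{kl}=\frac{((k-\Lambda)\bmod N)+((\Theta+l/L)\bmod1)}{N}.$$
Each $V^\circ_{kl}$ is uniform on $[0,1)$, and
$$\{V^\circ_{kl}<1/N\}=\{\Lambda=k\},\qquad \min_{k,l}V^\circ_{kl}<\frac1{NL}.\tag{4}$$
Partition $[0,1)$ into intervals, up to a null set. Independently of $V^\circ$, choose one of them, $[a,a')$, with probability equal to its length, and put $V=a+(a'-a)V^\circ$. This vector has uniform marginals and so defines a Copula.

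Now fix an interval $[a,a')$ of the partition and let $\varepsilon=a+(a'-a)/N$. Let $s^k$ equal $\varepsilon$ on the coordinates with first index $k$, and $a$ on the others. By (4),
$$r(s^k)=\varepsilon,\qquad r(s)\ge a'\quad\text{whenever }\ \min_is_i\ge a+\frac{\varepsilon-a}{L}.\tag{5}$$
We give the $N$ points $s^k$ equal weights. Their arithmetic mean has all coordinates equal to $a+(\varepsilon-a)/N$.

For assertion 1, take $N=L=\lfloor\sqrt m\rfloor$ and a partition containing $[0,N\varepsilon)$, and apply (5).

For assertion 2, take the same $N,L$ and the endpoints $1/j!$, $j\ge1$. Along these intervals $a'/\varepsilon\to N$. By Lemma 2.3 and (3), passing from the arithmetic mean to the $\gamma$-barycentre changes the risk by $o(\varepsilon)$.

For assertion 3, let $q=\lfloor\sqrt m/6\rfloor$, $N=4q$ and $L=9q$. Take the endpoints $(1+3N)^{-j}$, $j\ge0$, so that $\varepsilon=4a$. Choose $x^k$ with $1-F_i(x_i^k)=s_i^k$, and let $\bar x$ be their mean. By log-concavity and $\log4>4/3$,
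$$1-F_i(\bar x_i)\ \ge\ 4^{1/N}a\ \ge\ a+\frac{a\log4}{N}\ \ge\ a+\frac{3a}{L}.$$
By (5), the risk of $\bar x$ is at least $a'=(3q+\frac14)\varepsilon$. $\square$

**Remark 3.1:** If $m$ is a square and $\varepsilon\le m^{-1/2}$, we obtain $\max_C\kappa_1(C,\varepsilon)=\sqrt m$ exactly. The Copula in assertion 1 satisfies $r(v,\dots,v)=N^2v$ for $v\le\varepsilon/N$. By Lemma 2.3, it therefore has $\kappa_\gamma(C,\varepsilon)\ge(1-\varepsilon)^{|\gamma-1|}\lfloor\sqrt m\rfloor$ for every $\gamma$. Assertion 3 covers normal and exponential marginals.

## 4. Estimates with Gaussian Copulae

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\bar\Phi=1-\Phi$. For a positive definite correlation matrix $R$, the Gaussian Copula $C_R$ corresponds to $V_i=\bar\Phi(Z_i)$ with $Z\sim\mathcal N(0,R)$. We write $Z_i=\theta_i^{\mathsf T}Z^\circ$, where $Z^\circ$ is standard Gaussian and the $\theta_i$ are unit vectors. The polyhedron
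$$P(h)=\{y:\ \theta_i^{\mathsf T}y\le h_i\text{ for all }i\}$$
then has standard Gaussian measure $\mathbb P[Z\le h]$.

We use two known facts about the standard Gaussian measure $\mathcal G$.

* **Ehrhard's inequality** [6]. For non-empty convex sets $A,B$ and $\lambda\in(0,1)$,
$$\Phi^{-1}\big(\mathcal G(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\mathcal G(A))+(1-\lambda)\Phi^{-1}(\mathcal G(B)).$$
Applied to the sets $P(h)$, it shows that $T(h)=\Phi^{-1}(\mathbb P[Z\le h])$ is concave.
* **The shift inequality** [11]. If $A$ is a Borel set with $\mathcal G(A)=\bar\Phi(t)$, then $\mathcal G(A+v)\ge\bar\Phi(t+\|v\|)$ for every vector $v$.

For $u>0$ we have
$$\frac{\bar\Phi(u)}{\varphi(u)}=\int_0^\infty e^{-uv-v^2/2}dv,\qquad\frac{u\bar\Phi(u)}{\varphi(u)}=\int_0^\infty e^{-v-v^2/(2u^2)}dv.$$
The first expression decreases in $u$ and the second increases. Hence
$$\frac uv\,e^{-(v^2-u^2)/2}\le\frac{\bar\Phi(v)}{\bar\Phi(u)}\le e^{-(v^2-u^2)/2},\qquad0<u\le v.\tag{6}$$
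It also follows that $H(y)=-\log\bar\Phi(\sqrt y)$ is increasing and concave on $(0,\infty)$.

The next lemma rests on an observation of Nazarov [13].

**Lemma 4.1:** For a Gaussian Copula, $r(cs)\le c\,r(s)$ for all $s\in\mathbb R_+^m$ and $c\ge1$.

**Proof:** Coordinates with $s_i=0$ may be deleted. Let $s\in(0,1)^m$ and $h=\bar\Phi^{-1}(s)$, and let $A_i$ be the relatively open facet of $P(h)$ with normal $\theta_i$. The prisms $A_i+(0,\infty)\theta_i$ lie outside $P(h)$. They are disjoint, because the nearest-point projection onto $P(h)$ maps the $i$-th prism into $A_i$.

The Gaussian measure of the $i$-th prism is
$$s_i\,\mathbb P[Z_j<h_j\text{ for all }j\ne i\mid Z_i=h_i]=s_i\,\partial_ir(s).$$
Thus $\sum_is_i\partial_ir(s)\le r(s)$, and $c\mapsto r(cs)/c$ is nonincreasing while $c\max_is_i<1$. Beyond that point $r(cs)=1$, so it remains nonincreasing. $\square$

Together with Lemma 2.3, this gives
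$$(1-\varepsilon)^{|\gamma-1|}\le\frac{\kappa_\gamma(C_R,\varepsilon)}{\kappa_1(C_R,\varepsilon)}\le(1-\varepsilon)^{-|\gamma-1|}.\tag{7}$$

Our main estimate is a reverse form of Lemma 4.1. From now on let $t=\bar\Phi^{-1}(\varepsilon)$. For $t>0$ and $\mu\ge1$ define
$$\Delta(\mu)=\tfrac12\Big(\sqrt{t^2+2\log\mu}-t\Big),\qquad\Gamma(\mu)=\exp\Big(\tfrac12(1+t^{-2})\Delta(\mu)^2\Big).$$
For $0\le\mu<1$ set $\Delta(\mu)=0$ and $\Gamma(\mu)=1$. Concavity of the square root and direct differentiation give, for $\mu,A\ge1$,
$$\Delta(\mu^A)\le A\,\Delta(\mu),\qquad 0\le\frac{d(\Delta^2/2)}{d\log\mu}=\frac{\Delta}{2(t+2\Delta)}\le\frac14.\tag{8}$$

**Lemma 4.2:** Consider a Gaussian Copula and let $t\ge1$. If $s$ has at most $L$ non-zero coordinates and $r(s)\le\varepsilon$, then
$$w\,r(s/w)\le\varepsilon\,\Gamma(Lw)\qquad\text{for all }w>0.$$

**Proof:** The case $s=0$ is trivial, and $w\le1$ is covered by Lemma 4.1. Assume $s\ne0$ and $w>1$, and delete the zero coordinates. Put
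$$h=\bar\Phi^{-1}(s),\quad h'=\bar\Phi^{-1}(s/w),\quad\tau=\bar\Phi^{-1}(\varepsilon/w),\quad\nu=\tau^2-t^2,\quad\Delta=\Delta(Lw).$$
We have $T(h)\ge t$, and $h_i\ge t$ by (3). Concavity of $H$ gives
$$H(h_i^2+\nu)-H(h_i^2)\le H(\tau^2)-H(t^2)=\log w.$$
Also $\nu\le2\log w$ by (6). Hence
$$h_i'\ge\sqrt{h_i^2+\nu},\qquad t^2+\nu+2\log L\le(t+2\Delta)^2.\tag{9}$$

We claim that
$$T(h')\ge t_0:=\sqrt{\max\{t^2,\ \tau^2-\Delta^2\}}.\tag{10}$$
This is clear if $t_0=t$. Otherwise write $t_0=t+d$ with $d>0$, so that $\nu=\Delta^2+d^2+2td$. Set
$$z=\frac{\Delta^2+d^2+td}{d^2}>1,\qquad c=\sqrt{\nu(2z-1)}.$$
Since $(1-1/z)^2+(2z-1)/z^2=1$, the Cauchy–Schwarz inequality and (9) give $(1-1/z)h_i+c/z\le h_i'$. As $T$ is nondecreasing and concave,
$$T(h')\ge(1-1/z)\,t+T(c,\dots,c)/z.\tag{11}$$
Next, using (9) and $\nu-td=d^2z$,
$$\begin{aligned}c^2-2\log L-(t+dz)^2&\ge2z(\nu-td)-d^2z^2-(t+2\Delta)^2\\&=\big(t+d+\Delta^2/d\big)^2-(t+2\Delta)^2\ \ge\ 0.\end{aligned}$$
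By (6) this implies $L\bar\Phi(c)\le\bar\Phi(t+dz)$. The union bound then gives $T(c,\dots,c)\ge t+dz$, and (11) yields (10).

Finally, $t\le t_0\le\tau$ and $\tau^2-t_0^2\le\Delta^2$. By (10) and (6),
$$\frac{w\,r(s/w)}{\varepsilon}\le\frac{\bar\Phi(t_0)}{\bar\Phi(\tau)}\le\frac{\tau}{t_0}\,e^{\Delta^2/2}\le\sqrt{1+\Delta^2/t^2}\;e^{\Delta^2/2}\le\Gamma(Lw).\qquad\square$$

## 5. The Convexity Defect of Gaussian Copulae

Define
$$K_\gamma(m,\varepsilon)=\sup_R\kappa_\gamma(C_R,\varepsilon),\qquad G=\frac{\Delta(m)^2}{2}=\frac18\Big(\sqrt{t^2+2\log m}-t\Big)^2,$$
where $R$ ranges over the positive definite $m\times m$ correlation matrices. We will see that $G$ governs the size of $\log K_\gamma$.

### 5.1. The upper bound

The function $r$ is submodular, and Lemmas 4.1 and 4.2 bound its distance from homogeneity. The next lemma is a quantitative form of the principle, going back to Choquet [4], that a homogeneous submodular function is convex.

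**Lemma 5.1:** Let $t\ge1$, $\eta\in(0,1)$ and $Q\ge1$. Let $J\ge1$ be an integer and $B=(m/\eta^2)^{1/J}$. Then
$$K_1(m,\varepsilon)\le\eta+\frac{c_JJ}{1-\eta}\Big(1+\frac{\log B}{1+\log Q}\Big)\Gamma(mBQ),$$
where $c_1=1$ and $c_J=2$ for $J\ge2$.

**Proof:** Take $s^k$ and $\lambda_k$ as in Definition 2.1, with $\bar s=\sum_k\lambda_ks^k$. Delete all coordinates with $\bar s_i<\eta\varepsilon/m$. By (3), this lowers $r(\bar s)$ by at most $\eta\varepsilon$, which accounts for the first term. We may assume that some coordinate remains. The ratios $y_i^k=s_i^k/\bar s_i$ satisfy
$$0\le y_i^k\le m/\eta,\qquad\sum_k\lambda_ky_i^k=1.$$

Let $W=\max_i\bar s_i/V_i$, and let $I$ be the first index attaining this maximum. Draw an index $\mathbf k$ with law $\lambda$, independently of $V$, and put $Y=y_I^{\mathbf k}$. Then $\mathbb E[Y\mid V]=1$.

Set $f=\min\{W,Q\}\mathbf 1_{\{W>1\}}$. For $w\ge1$, Lemma 4.1 gives $\mathbb P[W>w]=r(\bar s/w)\ge r(\bar s)/w$. Therefore
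$$\mathbb Ef=\mathbb P[W>1]+\int_1^Q\mathbb P[W>w]\,dw\ge(1+\log Q)\,r(\bar s).$$
Since $\mathbb E[Yf]=\mathbb Ef$, it follows that
$$\mathbb E[Yf;\ Y>\eta]\ge(1-\eta)(1+\log Q)\,r(\bar s).\tag{12}$$

We bound the left-hand side by splitting the range of $Y$. Let $\eta_j=\eta B^j$, so that $\eta_J=m/\eta$. For $0\le j<J$ define
$$S_j=\{i:\ y_i^{\mathbf k}>\eta_j\},\qquad W_j=\max_{i\in S_j}s_i^{\mathbf k}/V_i,$$
with $W_j=0$ if $S_j$ is empty. If $\eta_j<Y\le\eta_{j+1}$ and $W>1$, then $I\in S_j$ and $W_j\ge YW>\eta_j$. Thus
$$Yf\,\mathbf 1_{\{\eta_j<Y\le\eta_{j+1}\}}\le\min\{W_j,\eta_jBQ\}\,\mathbf 1_{\{W_j>\eta_j\}}.$$
Condition on $\mathbf k$, and apply Lemma 4.2 to $s^{\mathbf k}$ with the coordinates outside $S_j$ set to zero. The conditional expectation of the right-hand side is
$$\eta_j\mathbb P[W_j>\eta_j\mid\mathbf k]+\int_{\eta_j}^{\eta_jBQ}\mathbb P[W_j>w\mid\mathbf k]\,dw\ \le\ \varepsilon\,(1+\log(BQ))\,\Gamma(|S_j|\eta_jBQ).\tag{13}$$

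If $J=1$, then $|S_0|\eta_0\le m$ and the last factor is at most $\Gamma(mBQ)$. In general, Markov's inequality gives $\mathbb E[|S_j|\eta_j]\le m$. By (8) and $t\ge1$, for all $v\ge0$,
$$\Gamma(\mu v)\le\max\{1,\sqrt v\}\,\Gamma(\mu)\le(1+v)\,\Gamma(\mu).$$
So the last factor in (13) has expectation at most $2\Gamma(mBQ)$. Summing over $j$ and comparing with (12) proves the lemma. $\square$

**Proposition 5.2:** There is an absolute constant $c_0$ such that, for $m\ge2$ and $t\ge1$,
$$K_1(m,\varepsilon)\le c_0(1+G)\,e^{(1+t^{-2})G}.$$
Moreover, $K_1\to1$ along any sequence of such pairs $(m,\varepsilon)$ with $G\to0$.

**Proof:** Apply Lemma 5.1 with $\eta=1/2$, $J=\lceil6(1+G)\rceil$ and $Q=B$. Since $4m\le m^3$, we have $mBQ\le m^{1+1/(1+G)}$. By (8),
$$\tfrac12\Delta(mBQ)^2\le G\Big(1+\frac1{1+G}\Big)^2\le G+3.$$
Hence $K_1\le\frac12+8Je^6e^{(1+t^{-2})G}$, which is the first assertion.

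For the second, fix $\eta\in(0,1)$ and take $J=1$ and $Q=B^{1/\eta}$. As $m\ge2$, we have $mBQ\le m^A$ for some $A\ge1$ depending only on $\eta$. Lemma 5.1 and (8) give
$$1\le K_1\le\eta+\frac{1+\eta}{1-\eta}\,e^{2A^2G}.$$
Let $G\to0$ and then $\eta\to0$. $\square$

### 5.2. A matching example

The example consists of $\lfloor\sqrt m\rfloor$ independent groups, each with $\lfloor\sqrt m\rfloor$ equally correlated components.

**Proposition 5.3:** As $m\to\infty$ and $\varepsilon\to0$, at any relative rate,
$$\varepsilon K_1(m,\varepsilon)\ge1-\exp\Big(-\varepsilon\,e^{\,G-o(1+\sqrt G)}\Big).$$

**Proof:** Put $N=\lfloor\sqrt m\rfloor$, $\Delta=\Delta(N^2)$, $\ell=\sqrt{2\log N}$ and $\sigma=\Delta/\ell$. By (8), $\Delta^2/2=G-o(1)$. The definition of $\Delta$ gives
$$\log N=\Delta(t+\Delta),\qquad0<\sigma^2\le\tfrac12,\qquad(1+\sigma^2)\ell^2=\Delta(2t+3\Delta).\tag{14}$$
From independent standard normal variables $U_k$ and $U_{kl}$, $1\le k,l\le N$, form
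$$Z_{kl}=\frac{U_k+\sigma U_{kl}}{\sqrt{1+\sigma^2}},\qquad Y_k=U_k+\sigma\max_lU_{kl}.$$
Take the remaining $m-N^2$ components independent of everything else. The correlation matrix is positive definite.

Define $u$ by $\mathbb P[Y_1>u]=\varepsilon$. Let $s^k$ equal $s_0=\bar\Phi(u/\sqrt{1+\sigma^2})$ on group $k$ and zero elsewhere. Then $r(s^k)=\varepsilon$, and the mean $\bar s$ of these points equals $s_0/N$ on every group.

We first bound $u$ from below. With $\ell_0=\bar\Phi^{-1}(1/N)$ we have $\mathbb P[\max_lU_{1l}>\ell_0]\ge1/2$, so $\varepsilon\ge\frac12\bar\Phi(u-\sigma\ell_0)$. Thus
$$u\ge t+\Delta-\omega,\qquad\omega:=\big(t-\bar\Phi^{-1}(2\varepsilon)\big)+\sigma(\ell-\ell_0).$$
Here $\omega\ge0$. Also $\omega\to0$, because $\bar\Phi^{-1}(v)=\sqrt{2\log(1/v)}+o(1)$ as $v\downarrow0$. In particular, we may assume $t+\Delta-\omega>0$.

Let $u'=\sqrt{u^2+\Delta(2t+3\Delta)}$. By (6) and (14), $\bar\Phi(u'/\sqrt{1+\sigma^2})\le s_0/N$. Write $\varepsilon'$ for the probability that some inequality of a given group fails at $\bar s$. The shift inequality in the direction of $U_1$ gives
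$$\varepsilon'\ge\mathbb P[Y_1>u']\ge\bar\Phi(t+u'-u).$$

As a function of $u\ge0$, the quantity $u'$ is increasing and 1-Lipschitz, and it equals $t+2\Delta$ at $u=t+\Delta$. So $u'\ge t+2\Delta-\omega$, and
$$u'-u=\frac{\Delta(2t+3\Delta)}{u+u'}\le D:=\frac{\Delta(2t+3\Delta)}{2t+3\Delta-2\omega}=\Delta+o\Big(\frac{\Delta}{t+\Delta}\Big).$$
Consequently $tD+D^2/2=t\Delta+\Delta^2/2+o(\Delta)$. Since $t\to\infty$, we also have $t/(t+D)\ge e^{-D/t}=e^{-o(\Delta)}$. By (6) and (14),
$$N\varepsilon'\ge\varepsilon\,\frac{t}{t+D}\exp\big(\Delta(t+\Delta)-tD-D^2/2\big)\ge\varepsilon\,e^{\Delta^2/2-o(\Delta)}.$$
The groups are independent, so $r(\bar s)=1-(1-\varepsilon')^N\ge1-e^{-N\varepsilon'}$. $\square$

### 5.3. The three regimes

**Theorem 5.4:** Fix $\gamma\in\mathbb R$, and consider a sequence of pairs $(m,\varepsilon)$ with $m\ge2$ and $\varepsilon\to0$.

1. If $G\to0$, then $K_\gamma\to1$.
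2. If $G\to G_0\in(0,\infty)$, then $e^{G_0}\le\liminf K_\gamma\le\limsup K_\gamma\le c_0(1+G_0)e^{G_0}$.
3. If $G\to\infty$, then $\log K_\gamma=(1+o(1))\min\{G,\log(1/\varepsilon)\}$.

In particular, $K_\gamma\to1$ if and only if $(\log m)^2=o(\log(1/\varepsilon))$, and $K_\gamma$ is bounded if and only if $(\log m)^2=O(\log(1/\varepsilon))$.

**Proof:** By (7) we may take $\gamma=1$. With $\Delta=\Delta(m)=\sqrt{2G}$ and $t\ge1$, the identity $\log m=2\Delta(t+\Delta)$ gives
$$2\Delta\le\frac{\log m}{t}\le2\Delta(1+\Delta).\tag{15}$$
Assertion 1 and the upper bounds in assertions 2 and 3 follow from Proposition 5.2 and $K_1\le1/\varepsilon$.

In cases 2 and 3, (15) forces $m\to\infty$, so Proposition 5.3 applies. In case 2 we use $1-e^{-v}\sim v$ as $v\to0$. In case 3 we use $1-e^{-v}\ge\frac12\min\{1,v\}$.

The final equivalences follow from (15) and $t^2\sim2\log(1/\varepsilon)$, by passing to subsequences along which $G$ converges in $[0,\infty]$. $\square$

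**Corollary 5.5:** Fix $\gamma\in\mathbb R$ and $a>0$, and let $\beta$ be given by (2). As $m\to\infty$,
$$K_\gamma(m,m^{-a})=m^{\beta(a)+o(1)},\qquad\sup_{0<\varepsilon<1}K_\gamma(m,\varepsilon)=m^{1/8+o(1)}.$$
The worst-case risk $m^{-a}K_\gamma(m,m^{-a})$ on the convex hull tends to one if $a<1/8$, and to zero if $a>1/8$.

**Proof:** For $\varepsilon=m^{-a}$ we have $t^2\sim2a\log m$, and so
$$\frac{G}{\log m}\to\frac14\big(\sqrt{1+a}-\sqrt a\big)^2.$$
Theorem 5.4 gives the first formula.

This limit decreases in $a$ and equals $a$ at $a=1/8$. If $a>1/8$, then $\beta(a)<a$ and the risk tends to zero. If $a<1/8$, then $\varepsilon e^{G-o(G)}\to\infty$, and the risk tends to one by Proposition 5.3 and (7).

For the supremum, the choice $a=1/8$ gives the lower bound. If $\varepsilon\ge m^{-1/8}$, then $K_\gamma\le1/\varepsilon\le m^{1/8}$. On the range $\varepsilon\le m^{-1/8}$ we have $t\to\infty$ and $G\le(\frac18+o(1))\log m$ uniformly, because $G$ decreases in $t$. Proposition 5.2 and (7) complete the proof. $\square$

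The example also shows that these Gaussian Copulae cannot be approximated by Copulae to which the theorem of [1] applies with a fixed $\gamma$.

**Corollary 5.6:** Fix $\gamma\in\mathbb R$ and $0<a<1/8$. There are Gaussian Copulae $C_m$ of dimension $m$ such that
$$\sup_u|C_m(u)-C'(u)|\ge\tfrac12-o(1),$$
uniformly over all $m$-dimensional Copulae $C'$ whose restriction to $[1-m^{-a},1]^m$ is $\delta$-$\gamma$-concave for some $\delta$.

**Proof:** Let $\varepsilon=m^{-a}$. Corollary 5.5 provides $C_m$ and points $s^k\in[0,\varepsilon]^m$ with $C_m(1-s^k)\ge1-\varepsilon$ and $C_m(1-\bar s)=o(1)$. If $d$ is the distance in question, then
$$o(1)+d\ge C'(1-\bar s)\ge\min_kC'(1-s^k)\ge1-\varepsilon-d.\qquad\square$$

**Remark 5.1:** The Gaussian upper bounds apply to every model satisfying (A$_\gamma$) with $p>p^*$. The lower bounds concern the worst admissible marginals, for instance uniform ones with $g(x)=x$ when $\gamma=1$. They do not hold for all marginals: a Gaussian Copula with normal marginals and concave $g$ gives a convex set [15].

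## 6. An Application

Dual methods based on $p$-efficient points [5] work with the convex hull of
$$\mathcal Z_p=\{z:\ \mathbb P[\xi\le z]\ge p\}.$$
Replacing $g(x)\in\mathcal Z_p$ by $g(x)\in\operatorname{conv}\mathcal Z_p$ cannot increase the optimal cost, but the resulting decision may violate the chance constraint.

Suppose that each $F_i$ is concave on $[b_i,\infty)$ for some $b_i>0$, and that $p>\max_iF_i(b_i)$. Then Proposition 2.2 and Theorem 3.1 apply to $\mathcal Z_p$ with $\gamma=1$. Every decision feasible for the relaxed problem therefore has risk at most $\sqrt m\,(1-p)$, whatever the Copula and the mapping $g$.

Consider the production planning model of [1, section 7], in which load and wind uncertainty are added at each time step. If the marginal densities are log-concave, then each $F_i$ is concave beyond its mode. With $m=48$ time steps and $p=0.999>p^*$, the relaxed schedule has risk below $0.7\%$, with no assumption on the dependence between time steps. The union bound guarantees only $4.8\%$.

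## 7. Conclusions and Perspectives

Under the marginal hypothesis of [1] alone, taking convex combinations multiplies the risk by about $\sqrt m$ in the worst case. Restricting to Gaussian Copulae lowers this to $m^{1/8+o(1)}$. As $\varepsilon\to0$, the worst-case Gaussian loss disappears exactly when $\log(1/\varepsilon)$ grows faster than $(\log m)^2$. This last statement concerns approximate convexity, and does not assert that $M(p)$ itself is convex.

Two finer questions are left open. One is the exact worst case for arbitrary Copulae when $m$ is not a square. The other is whether $K_\gamma\to e^{G_0}$ in case 2 of Theorem 5.4. The constant $c_0$ obtained here is large, and it would have to be reduced before Proposition 5.2 is useful numerically.
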